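\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Fq}{\mathbb{F}_q}

\begin{document}

\title{The Capacity of Single-Server Pliable Private Information Retrieval with Identifiable\\ Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In single-server Pliable Private Information Retrieval with Identifiable Side Information (PPIR-ISI), a database consists of $\Gamma$ disjoint classes, and a user holds $k_i<\mu_i$ of the $\mu_i$ messages of Class $i$. The user wants any new message from one class and must hide which class this is. When forming its query, it knows the indices of its messages only in the first $\eta\geq1$ classes, in each of which $k_i\geq 1$. Rayer, Rajput and Rajan achieved the rate $1/((k_{un}+1)(\Gamma-\eta+1))$, where $k_{un}=\max_{i>\eta}k_i$, under two further conditions on the parameters. We remove both conditions and show that, for uniformly distributed side information and one round of communication, the capacity over all linear and nonlinear schemes is $[1+\sum_{i>\eta}\min\{k_i+1,\mu_i-k_i\}]^{-1}$. This exceeds the earlier rate whenever $k_{un}\geq1$, by a factor of up to $k_{un}+1$. We then consider a user that has $a\geq1$ identified and $u$ unidentified messages in every class. If $a>u$, we find the capacity exactly, and it is at least $1/(u+1)$ for every $\Gamma$. For fixed $a\leq u$, the capacity tends to zero as $\Gamma$ grows, and the best rate of linear schemes has order $\Gamma^{-1/(a+1)}$. We obtain its leading constant when the class sizes also tend to infinity.
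\end{abstract}

\section{Introduction}
A subscriber to a content service often wants something new of a certain type, and has no preference among the items of that type. The type itself may be sensitive. Pliable Private Information Retrieval (PPIR) \cite{OK} models this situation by grouping the messages into classes and requiring that the desired class be hidden from the server. It relaxes Private Information Retrieval (PIR) \cite{CGKS}, where one specified message is requested.

Messages that the user already holds have two opposite effects in PPIR. They can cancel interference in a coded answer, but they also make it harder to guarantee that the retrieved message is new. Which effect dominates depends on whether the user can name these messages in its query. This paper quantifies that dependence.

\subsection{Prior Work}
Obead, Lin and Rosnes \cite{OLR} studied PPIR with unidentified side information (PPIR-USI). There the user holds $k_i$ of the $\mu_i$ messages of Class $i$, for $i=1,\ldots,\Gamma$, and can name none of them. With the desired class and the side information both kept private, they showed that the best rate of \emph{linear} schemes is
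\begin{equation}\label{USI}
R_{USI}=\Big[\sum_{i=1}^{\Gamma}\min\{k_i+1,\mu_i-k_i\}\Big]^{-1}.
\end{equation}
They also conjectured that the rate $1/(\Gamma-\eta+1)$ is achievable when the user has identifiable side information in $\eta$ classes \cite[Remark 2]{OLR}.

Rayer, Rajput and Rajan \cite{RRR} defined PPIR-ISI, in which the first $\eta$ classes are identifiable and the others are not. Put $k_{un}=\max_{i>\eta}k_i$, with $k_{un}=0$ if $\eta=\Gamma$. Their main theorem gives the rate
\begin{equation}\label{old}
R_0=\frac{1}{(k_{un}+1)(\Gamma-\eta+1)},
\end{equation}
provided that $k_i>k_{un}$ for $i\leq\eta$ and $\mu_i-k_i\geq\lceil (k_{un}+1)/\eta\rceil$ for all $i$. No converse is given there. To our knowledge, \eqref{USI} and \eqref{old} are the best rates previously reported for PPIR-ISI. The questions left in \cite{RRR} concern the general comparison with \eqref{USI}, parameters violating the two conditions, and classes in which only a part of the side information is identified.

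Our proofs draw on index coding. Kadhe et al.\ \cite{Kadhe} showed that the answer to a private query must solve an index coding problem, and our counting bound is a form of the acyclic bound of Bar-Yossef et al.\ \cite{BBJK}. The quantity $\min\{k+1,\mu-k\}$ is the optimal length of a pliable index code that serves all receivers holding $k$ out of $\mu$ messages. This is due to Brahma and Fragouli \cite{BF} for linear codes and to Liu and Tuninetti \cite{LT1,LT2} for all codes. We use a combinatorial lemma of Liu and Tuninetti, and extend their argument to several interfering classes with identified messages.

\subsection{Contributions and organization}
The following results hold for one-round schemes and uniformly distributed side information, as specified in Section II.
\begin{itemize}
\item We determine the capacity of PPIR-ISI over all schemes, without the two conditions of \cite{RRR} (Theorem \ref{main}). It follows that \eqref{old} is optimal only if $k_{un}=0$. We also find exactly when identifiability helps and when the conjectured rate $1/(\Gamma-\eta+1)$ is achievable (Theorem \ref{compare}).
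\item We show that nonlinear schemes cannot improve \eqref{USI} in PPIR-USI, even if only the desired class is protected (Theorem \ref{joint}).
\item For partially identifiable classes, we find the capacity in two regimes (Theorem \ref{exact}). If every class has $a$ identified and $u$ unidentified messages, with $1\leq a\leq u$ fixed, we show that the download of every scheme is $\Omega(\log\Gamma)$ messages, and that of the best linear scheme is $\Theta(\Gamma^{1/(a+1)})$ messages (Theorem \ref{growth}).
\end{itemize}
Section II describes the model. Section III treats PPIR-ISI, and Section IV treats partially identifiable classes. Section V lists what remains open.

\section{System Model and Problem Setting}
\subsection{System Model}
We write $[n]=\{1,\ldots,n\}$, $x^+=\max\{x,0\}$ and $(x)_t=x(x-1)\cdots(x-t+1)$.

The server has $F$ independent messages $W^{(1)},\ldots,W^{(F)}$, each uniform on $\Fq^L$. For $T\subseteq[F]$, let $W^T=(W^{(m)})_{m\in T}$. The set $[F]$ is partitioned into $\Gamma\geq2$ classes $M_1,\ldots,M_\Gamma$, with $|M_i|=\mu_i$.

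The user holds $W^S$, where $S=\bigcup_iS_i$ and $S_i$ is a uniformly random $k_i$-subset of $M_i$, as in \cite{OLR}. A uniformly random $a_i$-subset $J_i$ of $S_i$ is \emph{identified}, and $J=\bigcup_iJ_i$. The desired class $V$ is uniform on $[\Gamma]$. The pairs $(S_i,J_i)$, the class $V$ and the messages are mutually independent. The numbers $\mu_i,k_i,a_i$ are fixed and public. Define
\[
u_i=k_i-a_i,\quad n_i=\mu_i-k_i,\quad d_i=\min\{u_i+1,n_i\}.
\]
We assume $n_i\geq1$ throughout, since otherwise Class $i$ contains no new message.

\subsection{Problem Setting}
\noindent\textbf{Identifiable class:} $a_i=k_i\geq1$.

\noindent\textbf{Unidentifiable class:} $a_i=0$. A class with $k_i=0$ has nothing to identify and is counted here.

\noindent\textbf{Partially identifiable class:} $0<a_i<k_i$.

In PPIR-ISI, Classes $1,\ldots,\eta$ are identifiable, where $1\leq\eta\leq\Gamma$, and the others are unidentifiable. In PPIR-USI all classes are unidentifiable.

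The user computes a query $Q$, taking values in a countable set, from $V$, $J$ and independent private randomness. The server returns an answer $A=f_Q(W^{[F]})\in\Fq^{\ell(Q)}$. The scheme is \emph{linear} if every map $f_Q$ is $\Fq$-linear. We impose the two constraints of \cite{RRR}.

\noindent\textbf{Recovery:} For each value of $(Q,V,J,S)$ of positive probability, there is an $m\in M_V\setminus S$ such that, conditioned on that value,
\begin{equation}\label{RC}
H(W^{(m)}\mid A,W^S)=0.
\end{equation}
\noindent\textbf{Privacy:}
\begin{equation}\label{PC}
I(V;Q,A,W^{[F]})=0.
\end{equation}
The messages are independent of $(V,Q)$, so \eqref{PC} holds if and only if $Q$ is independent of $V$.

The recovery constraint is conditioned on $S$, as it is in \cite{OLR,RRR}. Thus the unidentified indices cannot influence the query, but may be used in decoding. Remark \ref{blind} shows that the rate of Theorem \ref{main} is also available to a user that never learns them.

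\begin{definition}
The rate of a scheme is $L/D$, where $D=\mathbb{E}[\ell(Q)]$. For fixed $q$, the capacity $C$ is the supremum of the rate over all $L$ and all schemes satisfying \eqref{RC} and \eqref{PC}. The supremum over linear schemes is denoted by $C_{lin}$.
\end{definition}

\section{Main Results}
\begin{theorem}\label{main}
Consider PPIR-ISI with $1\leq\eta\leq\Gamma$, where $k_i<\mu_i$ for all $i$ and $k_i\geq1$ for $i\leq\eta$. Over every finite field, the capacity is
\begin{equation}\label{cap}
C_{ISI}=\Big[1+\sum_{i=\eta+1}^{\Gamma}\min\{k_i+1,\mu_i-k_i\}\Big]^{-1}.
\end{equation}
A linear scheme attains it whenever $q^L\geq k_{un}+1$.
\end{theorem}
We give the scheme in Section III-A and the converse in Section III-B.

\subsection{Achievability of Theorem \ref{main}}
The scheme combines two known ingredients. One sum serves all the identifiable classes, as in the case $\eta=\Gamma$ of \cite{OLR,RRR}. Each unidentifiable class is served by a variant of the maximum distance separable code of \cite{BF,OLR}.

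Identify $\Fq^L$ with the field $\mathbb{F}_{q^L}$. Let $\Lambda_i$ be a $d_i\times(u_i+1)$ Vandermonde matrix with distinct nodes in this field, so that any $d_i$ of its columns are independent. The query is $Q=(\theta_1,\ldots,\theta_\Gamma)$, where $\theta_i$ is an ordered list of $u_i+1$ distinct elements of $M_i$, drawn by Algorithm 1. For $i\leq\eta$ the list has one entry.

\begin{algorithm}
\For{$i=1$ \KwTo $\Gamma$, independently,}{
\uIf{$i\leq\eta$ and $i=V$}{draw $\theta_i$ uniformly from $M_i\setminus J_i$\;}
\uElseIf{$i\leq\eta$}{draw $\theta_i$ uniformly from $J_i$\;}
\Else{draw $\theta_i$ uniformly from the lists of $k_i+1$ distinct elements of $M_i$\;}
}
\caption{Query of the PPIR-ISI scheme}
\end{algorithm}

Let $\mathbf{x}_i$ be the column of messages listed in $\theta_i$. The server returns
\[
\mathbf{x}_1+\cdots+\mathbf{x}_\eta\qquad\text{and}\qquad \Lambda_i\mathbf{x}_i\quad(i>\eta).
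\]
Hence $D=(1+\sum_{i>\eta}d_i)L$, which gives the rate \eqref{cap}.

\begin{proof}[\textbf{Proof of correctness}]
Let $V=v$. If $v\leq\eta$, the user holds every term of the sum except $\mathbf{x}_v$, which is new, and obtains it by subtraction.

Let $v>\eta$. The list $\theta_v$ has $u_v+1$ entries, none in $J_v$, so at least one entry lies outside $S_v$. At most $\min\{u_v+1,n_v\}=d_v$ entries do so. The user removes the contribution of the other entries from $\Lambda_v\mathbf{x}_v$. The remaining columns of $\Lambda_v$ are independent, so it can solve for all the new messages in the list.
\end{proof}

\begin{proof}[\textbf{Proof of privacy}]
We prove a statement that also covers Section IV. Suppose that, given $V=v$ and $J$, the lists are independent and each $\theta_i$ is uniform subject to a feasible constraint of the following form: certain positions carry elements of $J_i$, and certain positions carry elements outside $J_i$. Suppose that these positions depend only on $v$ and $i$. Algorithm 1 has this form.

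Given $V=v$, the pairs $(J_i,\theta_i)$ are independent, and the law of each is invariant under all permutations of $M_i$. These permutations act transitively on the lists of $u_i+1$ distinct elements. Therefore $\theta_1,\ldots,\theta_\Gamma$ are independent uniform lists for every $v$, and $Q$ is independent of $V$.
\end{proof}

\begin{example}
Take the parameters of \cite[Example 2]{RRR}: $\Gamma=5$, $\eta=3$, $(\mu_i)=(7,6,8,9,9)$ and $(k_i)=(3,4,5,2,3)$. The answer consists of one sum over Classes 1, 2 and 3, three combinations from Class 4, and four from Class 5. If $V=3$, the first two terms of the sum are held by the user and the third is new. If $V=4$, the user recovers three messages of Class 4, of which it held at most two. The rate is $1/8$.
\end{example}

\textbf{Note:} For these parameters, \eqref{old} gives $1/12$ and \eqref{USI} gives $1/16$.

\subsection{Converse of Theorem \ref{main}}
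In this subsection the $a_i$ are arbitrary. Fix a scheme and a query $z$ of positive probability. Write $f=f_z$ and $\ell=\ell(z)$.

By privacy, $\Pr(Q=z,V=v)>0$ for every $v$. For each $v$, fix a set $J^v$ with $\Pr(Q=z,V=v,J=J^v)>0$. These sets may differ from one $v$ to another. Call $S$ \emph{admissible for $v$} if $J^v\subseteq S$ and $|S\cap M_i|=k_i$ for all $i$. The query depends on $S$ only through $J$. Hence $(z,v,J^v,S)$ has positive probability for every admissible $S$.

Call a nonempty $K\subseteq[F]$ a \emph{confusion set} if two databases that differ in exactly the messages indexed by $K$ have the same image under $f$. A user whose side information avoids $K$ cannot distinguish these databases. So \eqref{RC} implies the following property.
\begin{itemize}
\item[(P)] If $S$ is admissible for $v$, then some $m\in M_v\setminus S$ lies in no confusion set disjoint from $S$.
\end{itemize}
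Call $T\subseteq[F]$ \emph{free} if it contains no confusion set. In that case, once the messages outside $T$ are fixed, $f$ is injective in $W^T$. Thus
\begin{equation}\label{count}
\ell\geq|T|L\quad\text{for every free set }T.
\end{equation}
We build a large free set one class at a time. The first lemma is the complemented form of \cite[Claim 4]{LT1}. We include a proof, by the same method of averaging and induction.

\begin{lemma}[Liu and Tuninetti]\label{LTlem}
Let $X,Y$ be finite sets and $n$ an integer with $|Y|<n\leq|X|$. Let $B_x\subseteq Y$ for $x\in X$. Then some $P\subseteq X$ satisfies $|P|+|\bigcup_{x\in P}B_x|=n$.
\end{lemma}
\begin{proof}
We use induction on $n$. By deleting elements of $X$ and adding unused elements to $Y$, we may assume $|X|=n$ and $|Y|=n-1$. If some $B_x$ equals $Y$, take $P=\{x\}$. This covers $n=1$.

Otherwise $r_x=|Y\setminus B_x|\geq1$ for all $x$. Put $X_y=\{x\in X:y\notin B_x\}$. Summing over the pairs $(x,y)$ with $y\notin B_x$ gives
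\[
\sum\frac1{r_x}=n>n-1\geq\sum\frac1{|X_y|}.
\]
So one such pair has $|X_y|>r_x$. Apply the induction hypothesis with $n'=r_x<n$, $X'=X_y\setminus\{x\}$ and $Y'=Y\setminus(B_x\cup\{y\})$, to the sets $B_w\setminus B_x\subseteq Y'$, $w\in X'$. This is allowed because $|Y'|=n'-1$ and $|X'|\geq n'$. If it yields $P'$, then $P=P'\cup\{x\}$ gives the total $1+|B_x|+r_x=n$.
\end{proof}

Call $T$ \emph{missable for $v$} if $T\cap(M_v\cup J^v)=\emptyset$ and $|T\cap M_i|\leq n_i$ for all $i$. For such a $T$, call $Y\subseteq M_v$ \emph{$T$-decodable} if no confusion set contained in $T\cup Y$ meets $Y$. This means that $W^Y$ is determined by the answer and the messages outside $T\cup Y$. The empty set is $T$-decodable, and so is every subset of a $T$-decodable set. If $T$ is free and $Y$ is $T$-decodable, then $T\cup Y$ is free.

\begin{lemma}\label{ext}
Let $T$ be missable for $v$.
\begin{enumerate}
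\item[(a)] If $E\subseteq M_v$ and $e$ is an integer with $|E|\leq e\leq u_v$, then there is a $T$-decodable set $Y\subseteq M_v\setminus(J^v\cup E)$ of size $\min\{u_v+1-e,n_v\}$.
\item[(b)] The set $\{y\}$ is $T$-decodable for at least $u_v+1$ elements $y\in M_v\setminus J^v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set $M'=M_v\setminus(J^v\cup E)$ has at least $n_v+u_v-e$ elements. Let $Y$ be a maximal $T$-decodable subset of $M'$. It suffices to show that $Y$ has at least the stated size. Suppose not. Then $|Y|<n_v$ and $|Y|\leq u_v-e$, so $X=M'\setminus Y$ has at least $n_v$ elements.

By maximality, for each $x\in X$ some confusion set $K_x\subseteq T\cup Y\cup\{x\}$ meets $Y\cup\{x\}$. Since $Y$ is $T$-decodable, $K_x$ must contain $x$. Apply Lemma \ref{LTlem} with $B_x=K_x\cap Y$ and $n=n_v$. It gives a set $P\subseteq X$ for which $K=\bigcup_{x\in P}K_x$ satisfies $|K\cap M_v|=n_v$.

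Put $S_v=M_v\setminus K$. This set has size $k_v$ and contains $J^v\cap M_v$. For $i\neq v$, the set $M_i\setminus T$ has at least $k_i$ elements and contains $J^v\cap M_i$. Choose a $k_i$-set $S_i$ with $J^v\cap M_i\subseteq S_i\subseteq M_i\setminus T$. Then $S=\bigcup_iS_i$ is admissible for $v$ and disjoint from $K$. Every element of $M_v\setminus S$ lies in some $K_x$ with $x\in P$. This contradicts (P).

(b) If there were at most $u_v$ such elements, we could take them as $E$ in (a), with $e=u_v$, and obtain one more.
\end{proof}

\begin{lemma}\label{order}
For every bijection $b:[\Gamma]\to\{0,\ldots,\Gamma-1\}$,
\begin{equation}\label{orderbound}
\frac{\ell}{L}\geq\sum_{i=1}^{\Gamma}\min\{(u_i+1-b(i)a_i)^+,\,n_i\}.
\end{equation}
\end{lemma}
\begin{proof}
Start with $T=\emptyset$ and process the classes in decreasing order of $b$. We maintain that $T$ is free, and that it is missable for every class not yet processed.

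When Class $v$ is reached, let
\[
E=M_v\cap\bigcup_{w:\,b(w)<b(v)}J^w,\qquad e=b(v)a_v,
\]
so that $|E|\leq e$. If $e>u_v$, leave $T$ unchanged. Otherwise add to $T$ the set $Y$ given by Lemma \ref{ext}(a). The enlarged set is free. It is missable for each later class $w$, because $Y\subseteq M_v$ avoids $J^w$ and $|Y|\leq n_v$. At the end, $|T|$ equals the right side of \eqref{orderbound}, and \eqref{count} applies.
\end{proof}

\begin{proof}[\textbf{Proof of the converse}]
In PPIR-ISI, choose $b$ with $b(1)=0$. Class 1 contributes $1$ to \eqref{orderbound}. Each class $i>\eta$ has $a_i=0$ and contributes $\min\{k_i+1,\mu_i-k_i\}$. The other terms are nonnegative. So $\ell(z)/L$ is at least the reciprocal of \eqref{cap} for every query $z$ of positive probability, and hence so is $D/L$.
\end{proof}

\begin{remark}\label{blind}
Suppose that the user never learns its unidentified indices. It must output the content of some message indexed in $M_V\setminus S$, as a function of $Q,A,V,J$, the identified messages, and the multiset of contents that it holds in each class. The rate \eqref{cap} is still achievable.

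For an unidentifiable class with $n_i>k_i$, the matrix $\Lambda_i$ is invertible. The user recovers $k_i+1$ contents and outputs one that occurs more often among them than in its side information from that class. If $n_i\leq k_i$, we borrow the characteristic polynomial used in set reconciliation \cite{MTZ}. In place of $\Lambda_i\mathbf{x}_i$, the server sends the coefficients of $\xi,\ldots,\xi^{n_i}$ in $\prod_{m\in M_i}(1-W^{(m)}\xi)\in\mathbb{F}_{q^L}[\xi]$. The user divides by $\prod_{m\in S_i}(1-W^{(m)}\xi)$ modulo $\xi^{n_i+1}$. This gives the product over $M_i\setminus S_i$, which determines the multiset of the $n_i$ missing contents.

The rate remains optimal in the limit $L\to\infty$, although the decoded index may now depend on the database, as in very pliable index coding \cite{OV}. Fix $z$. Classify the databases by the map that sends each $v$ and admissible $S$ to the least index in $M_v\setminus S$ whose content is the output. There are at most $\nu=F^{\Gamma2^F}$ such maps, so one of them is shared by a set $\Omega$ of at least $q^{FL}/\nu$ databases. Define confusion sets using only pairs from $\Omega$. Then (P) holds, and \eqref{count} becomes $\ell\geq|T|L-\log_q\nu$, since $|\Omega|\leq q^{\ell+(F-|T|)L}$. The construction of the free set is unchanged.
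\end{remark}

\subsection{Comparison with the earlier schemes}
\begin{theorem}\label{compare}
In the setting of Theorem \ref{main}, the following hold.
\begin{enumerate}
\item[(a)] $R_0\leq C_{ISI}\leq(k_{un}+1)R_0$. The first inequality is strict if and only if $k_{un}\geq1$.
\item[(b)] The rate $1/(\Gamma-\eta+1)=(k_{un}+1)R_0$ is achievable if and only if $k_i\in\{0,\mu_i-1\}$ for all $i>\eta$.
\item[(c)] $C_{ISI}\geq R_{USI}$, with equality if and only if $\eta=1$ and $k_1=\mu_1-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $i>\eta$ we have $1\leq d_i\leq k_{un}+1$. The identity
\[
\frac1{R_0}-\frac1{C_{ISI}}=k_{un}+\sum_{i>\eta}(k_{un}+1-d_i)
\]
gives the first inequality of (a) and its equality case. Also $1/C_{ISI}\geq\Gamma-\eta+1$, with equality exactly when $d_i=1$ for all $i>\eta$. This gives the second inequality and (b). Finally,
\[
\frac1{R_{USI}}-\frac1{C_{ISI}}=\sum_{i\leq\eta}\min\{k_i+1,n_i\}-1.
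\]
Since $k_i,n_i\geq1$ for $i\leq\eta$, this is nonnegative, and it vanishes exactly when $\eta=n_1=1$.
\end{proof}

The factor $k_{un}+1$ is attained within the conditions of \cite{RRR}: take $\eta\geq k_{un}+1$, $k_i>k_{un}$ for $i\leq\eta$, and $n_i=1$ for $i>\eta$. Part (b) decides the conjecture of \cite[Remark 2]{OLR} when it is read, as in \cite{RRR}, as a statement about PPIR-ISI.

Like the scheme of \cite{RRR}, ours may reveal information about $S$. The next theorem shows that every scheme that improves on \eqref{USI} must reveal something about the pair $(V,S)$.

\begin{theorem}\label{joint}
The capacity of PPIR-USI over all schemes is $R_{USI}$. For arbitrary $a_i$, the capacity is also $R_{USI}$ if \eqref{PC} is strengthened to $I(V,S;Q,A,W^{[F]})=0$.
\end{theorem}
\begin{proof}
Treat every class as unidentifiable in Section III-A and omit the sum. The query is then independent of $(V,S)$, and the rate is $R_{USI}$. Lemma \ref{order} with all $a_i=0$ gives the first converse. Under the stronger constraint, each query of positive probability occurs with every pair $(v,S)$. So (P) holds with $J^v=\emptyset$, and the proofs of Lemmas \ref{ext} and \ref{order} apply with $(a_i,u_i)$ replaced by $(0,k_i)$.
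\end{proof}

\section{Single-Server PPIR with Partially Identifiable Classes}
We now allow $0<a_i<k_i$, the case raised in \cite[Remark 1]{RRR}. Theorem \ref{main} extends as long as the identified messages form a strict majority of the side information in each such class.

\begin{theorem}\label{exact}
\leavevmode
\begin{enumerate}
\item[(a)] If every class has $a_i=0$ or $a_i>u_i$, then
\[
\frac1C=\frac1{C_{lin}}=\sum_{i:\,a_i=0}d_i+\max_{i:\,a_i>0}d_i,
\]
where an empty maximum is $0$.
\item[(b)] If $a_i=a$, $u_i=u$ and $n_i\geq u+1$ for all $i$, and $(\Gamma-1)a\leq u+1$, then
\[
\frac1C=\frac1{C_{lin}}=\Gamma(u+1)-a\binom{\Gamma}{2}.
\]
\end{enumerate}
\end{theorem}

In particular, if $a_i=a>u=u_i$ for all $i$, a download of $u+1$ messages suffices for any number of classes. This fails as soon as $a\leq u$.

\begin{theorem}\label{growth}
Fix integers $1\leq a\leq u$, and let $a_i=a$ and $u_i=u$ for all $i$. Put $t=a+1$ and $n=\min_in_i$.
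\begin{enumerate}
\item[(a)] Over all schemes,
\[
\frac1C\geq\frac{\log\big(1+\frac{a\Gamma}{u+1-a}\big)}{\log\frac{u+1}{u+1-a}}.
\]
\item[(b)] As $\Gamma\to\infty$, uniformly in the class sizes,
\[
\Gamma^{1/t}\leq\frac1{C_{lin}}\leq(1+o(1))\big((u+1)_t\,\Gamma\big)^{1/t}.
\]
\item[(c)] If $n\geq u+1$, then
\[
\frac1{C_{lin}}\geq\Big((u+1)_t\,\Gamma\,\frac{(n+a)_t}{(n+u)_t}\Big)^{1/t}.
\]
\end{enumerate}
Consequently $C_{lin}\sim((u+1)_t\,\Gamma)^{-1/t}$ as $\Gamma\to\infty$, provided that either $n\to\infty$, or $a=u$ and $n\geq u+1$.
\end{theorem}

\subsection{Achievability of Theorems \ref{exact} and \ref{growth}}
In both schemes below, the query again consists of lists $\theta_i$ of $u_i+1$ distinct elements of $M_i$. Given $V=v$ and $J$, they are drawn independently and uniformly, subject to the stated constraints. We always require that $\theta_v$ avoid $J_v$. This is feasible because $\mu_v-a_v\geq u_v+1$.

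\emph{Scheme for Theorem \ref{exact}(a).} For every $i\neq v$ with $a_i>0$, require that all entries of $\theta_i$ lie in $J_i$. This is feasible because $a_i\geq u_i+1$. Take $q^L>\max_iu_i$. The server returns $\Lambda_i\mathbf{x}_i$ for each class with $a_i=0$. For the other classes, it pads the vectors $\Lambda_i\mathbf{x}_i$ with zeros to the length of the longest one and returns their sum. The download is as claimed.

\emph{Packing scheme.} Let $a_i=a$ and $u_i=u$ for all $i$. Fix public sets $Z_1,\ldots,Z_\Gamma\subseteq[N]$ with
\begin{equation}\label{pack}
|Z_i|=u+1,\qquad|Z_i\cap Z_j|\leq a\quad(i\neq j).
\end{equation}
Index the positions of $\theta_i$ by $Z_i$. For $i\neq v$, require that $\theta_i(p)\in J_i$ for all $p\in Z_i\cap Z_v$. This is feasible by \eqref{pack}. The server returns the $N$ sums
\[
A_p=\sum_{i:\,p\in Z_i}W^{(\theta_i(p))},\qquad p\in[N].
\]
As in the Partition and Code scheme of \cite{Kadhe}, these are sums over disjoint sets of messages. The rate is $1/N$.

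\begin{proof}[\textbf{Proof of correctness}]
In the first scheme, the user either receives $\Lambda_v\mathbf{x}_v$ directly or holds all the other terms of the sum containing it. It then decodes as in Section III-A. In the packing scheme, for each $p\in Z_v$ the user holds every term of $A_p$ that comes from another class. It recovers $u+1$ messages indexed in $M_v\setminus J_v$, and at most $u$ of them are in its side information.
\end{proof}

\begin{proof}[\textbf{Proof of privacy}]
In both schemes the constrained positions of $\theta_i$ depend only on $v$ and $i$, so the argument of Section III-A applies.
\end{proof}

For Theorem \ref{exact}(b), give each pair of classes its own $a$ common points, and give each class $u+1-(\Gamma-1)a$ further points of its own. Then \eqref{pack} holds with $N=\Gamma(u+1)-a\binom{\Gamma}{2}$.

For Theorem \ref{growth}(b) we use R\"odl's theorem \cite{Rodl}: for fixed $2\leq t\leq s$ and $N\to\infty$, there is a family of $(1-o(1))\binom Nt/\binom st$ subsets of $[N]$ of size $s$, no two of which share $t$ points. (The case $s=t$ is trivial.) With $s=u+1$ and $t=a+1$, it gives \eqref{pack} with $N=(1+o(1))((u+1)_t\,\Gamma)^{1/t}$.

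\begin{example}
Let $\Gamma=45$, $a=u=1$ and $\mu_i\geq5$ for all $i$. Take the $Z_i$ to be the 45 two-element subsets of $[10]$. The packing scheme downloads 10 messages. By Theorem \ref{growth}(c), every linear scheme downloads at least $\sqrt{90}>9.48$ messages. Ignoring the identified indices costs 135 messages, by Theorem \ref{joint}.
\end{example}

\subsection{Converse of Theorems \ref{exact} and \ref{growth}}
Fix a query $z$ and the sets $J^v$ as in Section III-B. In each case it suffices to prove the lower bound for $\ell/L$.

\begin{proof}[\textbf{Converse of Theorem \ref{exact}}]
In \eqref{orderbound}, a class with $a_i=0$ or $b(i)=0$ contributes $d_i$. For (a), assign $b=0$ to a class attaining the maximum, if there is one. For (b), the right side of \eqref{orderbound} is $\sum_{j=0}^{\Gamma-1}(u+1-ja)$, which is the stated value.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{growth}(a)}]
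Put $\rho=(u+1-a)/(u+1)$. We maintain a free set $T$ and a set $\mathcal{A}$ of classes for which $T$ is missable. Initially $T=\emptyset$ and $\mathcal{A}=[\Gamma]$.

While $\mathcal{A}$ is nonempty, pick $v\in\mathcal{A}$. Lemma \ref{ext}(b) gives $u+1$ elements $y\in M_v$ for which $T\cup\{y\}$ is free. Each $J^w$ contains at most $a$ of them. By averaging, one such $y$ lies outside $J^w$ for at least $\rho(|\mathcal{A}|-1)$ classes $w\in\mathcal{A}\setminus\{v\}$. Add $y$ to $T$, and let $\mathcal{A}'$ be the set of these classes. Since $n_v\geq1$, the enlarged set is missable for all of them. Continue with $\mathcal{A}'$.

With $c=\rho/(1-\rho)=(u+1-a)/a$, each step satisfies $|\mathcal{A}'|+c\geq\rho(|\mathcal{A}|+c)$. If the process ends after $r$ steps, then $c\geq\rho^r(\Gamma+c)$. Hence $|T|=r\geq\log(1+\Gamma/c)/\log(1/\rho)$, and \eqref{count} applies.
\end{proof}

For linear schemes we take tensor products of decoding matrices. This device is known from bounds on the product of the linear index coding rates of a graph and its complement; see \cite{Peeters} for the scalar case and \cite{BK} for the vector case. The additional difficulty here is that the messages decoded in one class depend on the side information in the others. We handle it by first reserving, in every class, a set of messages held under all the other demands.

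\begin{proof}[\textbf{Lower bounds in Theorem \ref{growth}(b) and (c)}]
Write $f(w)=\sum_mG_mw^{(m)}$, where each $G_m$ is an $\ell\times L$ matrix over $\Fq$.

\emph{Step 1: decoding matrices.} Let $Y$ be $T$-decodable. If $w\neq0$ is supported on $T\cup Y$ and $f(w)=0$, then the support of $w$ is a confusion set, so $w$ vanishes on $Y$. Hence, for $y\in Y$, the rule $f(w)\mapsto w^{(y)}$ is a well-defined linear map on the answers of databases supported on $T\cup Y$. Extending it to $\Fq^\ell$ gives an $L\times\ell$ matrix $\Phi_y$ with
\begin{equation}\label{dec}
\Phi_yG_y=I_L,\quad\Phi_yG_m=0\ \text{ for }m\in(T\cup Y)\setminus\{y\}.
\end{equation}

\emph{Step 2: reserved sets.} For each $i$, let $U_i$ be a $u$-subset of $M_i$ containing $J^i\cap M_i$. Such sets exist because $a\leq u$. For $v\neq i$, extend $U_i\cup(J^v\cap M_i)$ to a set $S_i^v\subseteq M_i$ of size $u+a$ by adding the smallest available indices. Put
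\[
T^v=\bigcup_{i\neq v}(M_i\setminus S_i^v).
\]
Then $T^v$ is missable for $v$, and it does not depend on $U_v$. Since $|S_i^v\setminus U_i|=a<t$,
\begin{equation}\label{hit}
\text{every $t$-subset of }M_i\setminus U_i\text{ meets }T^v\quad(i\neq v).
\end{equation}

\emph{Step 3: the bound in (b).} Fix any choice of the sets $U_i$. By Lemma \ref{ext}(b), at least $u+1$ elements $y\in M_v\setminus J^v$ are such that $\{y\}$ is $T^v$-decodable. At most $u-a$ of them lie in $U_v$. So we can choose, for each $v$, one tuple $\mathbf{y}=(y_1,\ldots,y_t)$ of distinct such elements outside $U_v$. Take $\Phi_{y_j}$ from \eqref{dec} with $T=T^v$ and $Y=\{y_j\}$, and define
\[
\Phi_{\mathbf{y}}=\Phi_{y_1}\otimes\cdots\otimes\Phi_{y_t},\quad
G_{\mathbf{y}}=G_{y_1}\otimes\cdots\otimes G_{y_t}.
\]
For any two chosen tuples,
\begin{equation}\label{tensor}
\Phi_{\mathbf{y}}G_{\mathbf{y}'}=\bigotimes_{j=1}^t\Phi_{y_j}G_{y'_j}.
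\end{equation}
This is the identity of order $L^t$ if $\mathbf{y}=\mathbf{y}'$. Suppose that $\mathbf{y}$ belongs to Class $v$ and $\mathbf{y}'$ to Class $i\neq v$. By \eqref{hit}, some $y'_j$ lies in $T^v$, so \eqref{tensor} is zero by \eqref{dec}.

Stack the matrices $\Phi_{\mathbf{y}}$ vertically and place the matrices $G_{\mathbf{y}}$ side by side. Their product is the identity of order $\Gamma L^t$, and the inner dimension is $\ell^t$. Thus $\ell^t\geq\Gamma L^t$.

\emph{Step 4: the bound in (c).} Now $n_v\geq u+1$. By Lemma \ref{ext}(a) with $e=0$, there is a $T^v$-decodable subset of $M_v\setminus J^v$ of size $u+1$. Let $Y_v$ be the lexicographically first one. It does not depend on $U_v$. For $y\in Y_v$, take $\Phi_y$ from \eqref{dec} with $T=T^v$ and $Y=Y_v$.

This time choose, for each $v$, all ordered $t$-tuples of distinct elements of $Y_v\setminus U_v$. For tuples from different classes, \eqref{tensor} vanishes as before. Two distinct tuples from the same class differ in some position $j$, and then $\Phi_{y_j}G_{y'_j}=0$ by \eqref{dec}. The same rank argument gives
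\begin{equation}\label{tuples}
(\ell/L)^t\geq\sum_{v=1}^{\Gamma}\big(|Y_v\setminus U_v|\big)_t
\end{equation}
for every choice of the reserved sets.

Choose the $U_i$ independently and uniformly among the sets allowed in Step 2. Then $M_v\setminus U_v$ is a uniform $(n_v+a)$-subset of the $(n_v+u)$-set $M_v\setminus J^v$, and it is independent of $Y_v$. Each of the $(u+1)_t$ tuples of distinct elements of $Y_v$ therefore avoids $U_v$ with probability
\[
\frac{(n_v+a)_t}{(n_v+u)_t}\geq\frac{(n+a)_t}{(n+u)_t},
\]
where we used $n_v\geq n$ and $a\leq u$. Taking expectations in \eqref{tuples} proves (c). The last ratio equals $1$ if $a=u$ and tends to $1$ as $n\to\infty$. Together with (b), this gives the final assertion of the theorem.
\end{proof}

\section{Conclusion}
We have determined the capacity of one-round, single-server PPIR-ISI with uniformly distributed side information. All the identifiable classes together cost one message, and each unidentifiable class costs $\min\{k_i+1,\mu_i-k_i\}$ messages. With $a$ identified and $u$ unidentified messages in every class, the optimal download stays bounded as $\Gamma$ grows if and only if $a>u$. The following questions are not settled here.
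\begin{itemize}
\item For fixed $1\leq a\leq u$, we only know that the optimal download over all schemes lies between $\Omega(\log\Gamma)$ and $O(\Gamma^{1/(a+1)})$ messages. Can nonlinear schemes beat the order of the packing scheme?
\item The leading constant of $C_{lin}$ is not determined outside the two cases named in Theorem \ref{growth}.
\item The capacity of the multi-user problem of \cite{RRR}, where the users form their query jointly, remains to be found.
\end{itemize}

\end{document}
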